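# Separating Quadratic Classifiers from All Kernel Methods on Isotropic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On isotropic data in dimension $d$, nuclear-norm constrained quadratic classifiers generalize from $O(d\log d)$ samples. Whether some kernel method classifies equally well has remained unclear. The lower bounds that cover all kernels concern the square or hinge loss, and these losses can be large when almost every sign is correct. We prove a lower bound for classification. For uniform inputs on the cube and rank-two quadratic targets, every kernel method with fewer than $c\,d^2/(b^2\log^{10}d)$ samples leaves a constant fraction of the inputs misclassified or with normalized margin at most $2^{-b}$. The kernel and the training rule are arbitrary. In particular, kernel machines with $d^{o(1)}$ bits of precision need $d^{2-o(1)}$ samples, and the exponent is optimal. The main tool is a regularity theorem: about $b\sqrt D$ bits of conditioning remove the heavy tails of any real matrix of rank $D$, down to scale $2^{-b}$.

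## 1 Introduction

Latorre et al. (2021) compared two constraints on quadratic classifiers. On isotropic data, the nuclear-norm ball has Rademacher complexity at most of order $\sqrt{d\log d/n}$. The Frobenius-norm ball, which corresponds to the quadratic kernel, has complexity of order $d/\sqrt n$. They proposed this gap as a simple model for the advantage of neural networks over kernel methods observed by Ghorbani et al. (2020).

The comparison leaves the underlying question open. Could another kernel, or another way of choosing its coefficients, classify just as accurately from as few samples?

For regression, a dimension count gives the answer: a small feature space has little correlation with most targets. For classification this argument fails, because a few errors of large magnitude can cancel the correlation. For example, a parity of $m$ bits is orthogonal to all polynomials of lower degree, yet the sign of a polynomial of degree $O(\sqrt m)$ computes it on 99% of the cube. A lower bound for classification must therefore handle predictors with heavy tails. Our contributions are the following.

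**Lower bounds for classification.** We show that rank-two quadratic classifiers require $d^{2-o(1)}$ fixed features, even when a constant fraction of errors and margins as small as $2^{-d^{o(1)}}$ are allowed (Theorem 1). No computational assumption is used. We do not settle the case of arbitrarily small margins.

**Regularity of low-rank functions.** We decompose any product distribution into product pieces, on most of which a given function of rank $D$ is either negligible or has comparable $L^1$ and $L^2$ norms (Theorem 2). The information cost grows as $\sqrt D$, up to logarithms. The proof tracks an entropic version of the intrinsic dimension.

**A separation from all kernels.** For one isotropic distribution, one family of targets and one error measure, the nuclear-norm classifier needs $O(d\log d)$ samples and every kernel method needs $d^2/\mathrm{polylog}(d)$ (Corollary 2).

### 1.1 Related work

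Wei et al. (2019) prove an $\Omega(d^2)$ classification lower bound for one kernel, the neural tangent kernel of a ReLU network. Allen-Zhu and Li (2019), Daniely and Malach (2020) and Kamath et al. (2020) treat arbitrary features under the square or hinge loss. Kamath et al. identify lower bounds for the zero-one loss as an open direction.

The method of Forster (2002) applies to arbitrary features and margins, but does not tolerate a constant error rate. Versions with errors are studied by Alman and Williams (2017), Chornomaz et al. (2025) and Bindua et al. (2026). Counting gives strong bounds for non-explicit classes (Bindua et al., 2026). For explicit classes described by $d$ bits, we know of no earlier bound beyond order $d$ at constant error, even with inverse-polynomial margins.

Closest to Theorem 2 is the result of Lovett (2016) that Boolean matrices of rank $D$ have communication complexity $O(\sqrt D\log D)$. It uses the recursion of Nisan and Wigderson (1995). Lovett conjectured an analogue for sparse real matrices and noted its relevance to matrix rigidity. Our overall strategy follows that suggestion. Hunter et al. (2024) obtain such results for nonnegative matrices with separated entries and for matrices with small integer entries. Barak et al. (2017) find, at cost about $\sqrt D$, a single reweighting that makes a real matrix nearly rank one. We need signed entries of widely varying size, and pieces that cover typical inputs.

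Conditioning on Gaussian observations is borrowed from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). Lemma 1 extends the Gap-Hamming lower bound of Chakrabarti and Regev (2012), and its use of concentration of measure is in the spirit of Sherstov (2012).

## 2 Lower bounds for classification

**Notation.** Logarithms are natural, and $\lesssim$ hides absolute constants. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the Euclidean, Frobenius and nuclear norms, and $I(\cdot\,;\cdot)$ for mutual information.

Let $d=2k$ with $k$ odd. The input $x=(x',x'')$ and the target parameter $\theta=(u,v)$ are independent and uniform on $\{\pm1\}^k\times\{\pm1\}^k$. The second moment matrix of $x$ is the identity, so its intrinsic dimension is $d$. The labels are

$$f_\theta(x)=\operatorname{sign}(\alpha\beta),\qquad \alpha=\frac{\langle u,x'\rangle}{\sqrt k},\quad \beta=\frac{\langle v,x''\rangle}{\sqrt k}.$$

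The quadratic form $\alpha\beta$ has rank two and nuclear norm one. We use two elementary facts:

$$\mathbb P\{|\alpha|\le s\}\le 2s,\qquad \big|\mathbb E[f_\theta(x)\phi(x)\psi(\theta)]\big|\le \frac1k\|\phi\|_{L^2}\|\psi\|_{L^2}.\tag{1}$$

The first holds because $\sqrt k\,\alpha$ is an odd integer whose point masses are at most $k^{-1/2}$. For the second, $f$ defines a convolution operator whose eigenvalues are products of two Fourier coefficients of majority. Each coefficient is bounded in magnitude by the influence of a variable, which is at most $k^{-1/2}$.

**Definition 1** (Margin error). *For $h:\{\pm1\}^d\to\mathbb R$ and $b\ge1$, let*

$$L_b(h,\theta)=\mathbb P_x\big\{f_\theta(x)h(x)\le 2^{-b}\|h\|_{L^2}\big\}.$$

An error counts once in this quantity, however large $h$ is there. Our main result is the following.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $b\ge1$, and let $\mathcal H$ be any linear space of real functions on $\{\pm1\}^d$ with*

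$$\dim\mathcal H\le \frac{c\,d^2}{b^2\log^{10}d}.$$

*Then $\mathbb E_\theta\min_{h\in\mathcal H}L_b(h,\theta)\ge c$.*

The proof applies the correlation argument after conditioning.

**Definition 2.** *Let $x,\theta$ be independent random variables with finite ranges. A decomposition is a finitely valued random variable $\omega$ such that $x$ and $\theta$ are independent given $\omega$. Its cost is $I(\omega;x,\theta)$. The conditional laws of $(x,\theta)$ are its cells, and $\|F\|_{q,\omega}$ is the $L^q$ norm of $F$ in a cell.*

The rank of a function $F(x,\theta)$ is its rank as a matrix. The next theorem holds for every product distribution on a finite set and is proved in Section 3.

**Theorem 2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $F$ have rank at most $D$ and $\|F\|_{L^2}=1$, and let $0<\tau\le1/2$. There is a decomposition of cost*

$$\lesssim\sqrt D\,\log^5(3D)\,\log(1/\tau)$$

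*such that, with probability at least $9/10$ over $\omega$,*

$$\|F\|_{2,\omega}\le\tau\qquad\text{or}\qquad \|F\|_{1,\omega}\ge c_0\|F\|_{2,\omega}.\tag{2}$$

We also need to know that cheap decompositions do not simplify the targets.

**Lemma 1.** *Let $x,\theta$ be uniform on $\{\pm1\}^d$, and let $\omega$ be a decomposition of cost at most $\ell$. Suppose that each $G_\omega(x,\theta)$ has rank at most $D$ and $\|G_\omega\|_{2,\omega}\le1$. Then*

$$\mathbb E[f_\theta(x)G_\omega(x,\theta)]\le \frac{\sqrt D}{k}+12\Big(\frac \ell k\Big)^{1/12}.$$

*Proof.* The inequality of Marton (1986) states that a law on $\{\pm1\}^d$ with relative entropy $R$ from uniform can be coupled to the uniform law with expected Hamming distance at most $\sqrt{dR/2}$.

In each cell, couple $x$ to a uniform $\tilde x$ in this way, and independently couple $\theta$ to a uniform $\tilde\theta$. Put $\eta=\sqrt{\ell/k}$. By Jensen's inequality, $\mathbb E\|x-\tilde x\|^2$ and $\mathbb E\|\theta-\tilde\theta\|^2$ are at most $4k\eta$. Define $\tilde\alpha,\tilde\beta,\tilde f$ from the coupled variables.

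Fix a cell, and set

$$\Gamma_x=\mathbb E[(x'-\tilde x')\tilde x'^T\mid\omega],\qquad \delta_x=\mathbb E[\|x'-\tilde x'\|^2\mid\omega].$$

Then $\operatorname{tr}\Gamma_x=-\delta_x/2$, and Bessel's inequality gives $\|\Gamma_x\|_F^2\le\delta_x$. With the same notation for $u$, conditional independence yields

$$\mathbb E[\alpha\tilde\alpha\mid\omega]=\frac1k\langle I+\Gamma_x,I+\Gamma_u\rangle\ge1-\frac{\delta_x+\delta_u}{k}.$$

Since $\mathbb E\alpha^2=\mathbb E\tilde\alpha^2=1$, averaging gives $\mathbb E(\alpha-\tilde\alpha)^2\le16\eta$. By (1) with $s=\eta^{1/3}$ and Chebyshev's inequality, $\alpha$ and $\tilde\alpha$ have different signs with probability at most $18\eta^{1/3}$. The same holds for $\beta$. Hence $\|f-\tilde f\|_{L^2}\le12\eta^{1/6}$.

Finally, expand $G_\omega$ in its singular value decomposition in the cell. The singular values sum to at most $\sqrt D$. Conditioning the singular functions on $\tilde x$ and $\tilde\theta$, respectively, does not increase their norms. Thus (1) gives $\mathbb E[\tilde fG_\omega\mid\omega]\le\sqrt D/k$, and Cauchy–Schwarz finishes the proof. $\square$

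*Proof of Theorem 1.* Let $D=\dim\mathcal H\ge1$, and suppose that the conclusion fails. For each $\theta$ choose a minimizer $h_\theta$ of unit $L^2$ norm, and let $F(x,\theta)=h_\theta(x)$. Then $F$ has rank at most $D$ and unit norm. The event $\mathcal B=\{fF\le2^{-b}\}$ has probability less than $c$.

Apply Theorem 2 with $\tau=2^{-b-1}$. By the bound on $D$, the cost is $\lesssim\sqrt c\,k$. Call a cell *good* if it satisfies (2) and $\mathbb P(\mathcal B\mid\omega)\le c_0^2/16$. If $c\le c_0^2/40$, Markov's inequality shows that good cells have total probability at least $1/2$.

The first alternative in (2) would force $\mathbb P(\mathcal B\mid\omega)\ge3/4$. Every good cell therefore satisfies the second, and

$$\mathbb E[fF\mid\omega]\ge\|F\|_{1,\omega}-2\sqrt{\mathbb P(\mathcal B\mid\omega)}\,\|F\|_{2,\omega}\ge\frac{c_0}2\|F\|_{2,\omega}.$$

Take $G_\omega=F/\|F\|_{2,\omega}$ on good cells and $G_\omega=0$ elsewhere. Then $\mathbb E[fG_\omega]\ge c_0/4$, whereas Lemma 1 gives $\mathbb E[fG_\omega]\lesssim c^{1/24}$. This is a contradiction for small $c$. $\square$

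### 2.1 Improvement upon previous work

Without conditioning, the correlation argument shows that an average margin error $\varepsilon$ satisfies

$$2^{-b}(1-\varepsilon)-\sqrt\varepsilon\le\sqrt D/k.$$

This yields constant error only for constant $b$. For $D\ge d$, it says nothing once the margin is below $d^{-1/2}$. Theorem 1 replaces the exponential loss in $b$ by a polynomial one, and remains superlinear in $d$ for $b$ up to $\sqrt d/\mathrm{polylog}(d)$.

The exponent $2$ is optimal. The $k^2$ features $x'_ix''_j$ span $\alpha\beta$, which has $L_b=0$ when $2^b>k$.

The improvement can also be stated in terms of matrix rigidity.

**Corollary 1.** *Let $N=2^d$ and $b\ge1$. Suppose that a real matrix has entries of magnitude at most $2^b$ and differs from $(f_\theta(x))_{\theta,x}$ in fewer than $cN^2$ positions. Then its rank is $\gtrsim d^2/(b^2\log^{10}d)$.*

*Proof.* Apply Theorem 1 to the row space, with $b+1$ in place of $b$. Unchanged entries do not contribute to the margin error. $\square$

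For changes of size up to $2^{(\log N)^{o(1)}}$, the rank is thus at least $(\log N)^{2-o(1)}$. In comparison, the fraction of changes tolerated by spectral bounds (Lokam, 2001) decays polynomially with their magnitude.

## 3 Regularity of low-rank functions

In this section $x,\theta$ are any independent variables with finite ranges. For a nonzero $F$ of rank at most $D$, write its singular value decomposition as

$$F(x,\theta)=\sum_i\sigma_i z_i(x)z_i^*(\theta),\qquad \mathbb Ezz^T=\mathbb Ez^*z^{*T}=I,$$

and set $\xi=(\sigma_iz_i)_i$ and $\xi^*=(\sigma_iz_i^*)_i$. A *message* about $x$ is a random vector $m$ generated from $x$ and fresh randomness. Its cost is $I(m;x)$.

**Definition 3.** *A vector $\xi(x)$ with second moment matrix $A$ is $(\ell,\gamma)$-stable if every message of cost at most $\ell$ satisfies*

$$\mathbb E\|A_m-A\|_{\rm tr}\le\gamma\operatorname{tr}A,\qquad A_m=\mathbb E[\xi\xi^T\mid m].$$

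Stability concerns only second moments, but it rules out heavy tails. From now on, $\ell_D=C_0\sqrt D\log^4(3D)$ for a large absolute constant $C_0$.

**Lemma 2.** *There are absolute constants $\gamma,c_0\in(0,1)$ such that, if $\xi$ and $\xi^*$ are $(\ell_D,\gamma)$-stable, then $\|F\|_{L^1}\ge c_0\|F\|_{L^2}$.*

*Proof of Theorem 2.* For a cell in which $F$ has singular values $\sigma_i$, define

$$Q=\sum_i\sigma_i^2,\qquad H=\frac1{\log(3D)}\sum_i\sigma_i^2\log\frac Q{\sigma_i^2},\qquad \Phi=\log(\tau^2+Q)+\log(\tau^2+H).$$

Note that $0\le H\le Q$. Call the cell *active* if $Q>\tau^2$ and one of its vectors $\xi,\xi^*$ is not $(\ell_D,\gamma)$-stable. By Lemma 2, inactive cells satisfy (2).

Consider an active cell, and say that $\xi$ is unstable. Choose a message $m$ witnessing this. Replacing $m$ by a fine quantization of $A_m$, we may assume that it is finitely valued. Split the cell according to $m$. The new cells are product measures, and their squared singular values are the eigenvalues of $A_m$. Denote their parameters by $Q_m,H_m$, so that $\mathbb EQ_m=Q$.

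Put $\rho=A/Q$ and $\rho_m=A_m/Q_m$, choosing $\rho_m=\rho$ if $Q_m=0$. The quantum Pinsker inequality (Hiai et al., 1981) states that positive semidefinite matrices of trace one satisfy $\operatorname{tr}\rho'(\log\rho'-\log\rho)\ge\frac12\|\rho'-\rho\|_{\rm tr}^2$. Together with Cauchy–Schwarz, it gives

$$\log(3D)\,(H-\mathbb EH_m)=\mathbb E\big[Q_m\operatorname{tr}\rho_m(\log\rho_m-\log\rho)\big]\ge\frac{\big(\mathbb E\,Q_m\|\rho_m-\rho\|_{\rm tr}\big)^2}{2Q}.\tag{3}$$

By concavity, neither term of $\Phi$ increases in expectation. Moreover,

$$\gamma Q<\mathbb E\|A_m-A\|_{\rm tr}\le\mathbb E|Q_m-Q|+\mathbb E\,Q_m\|\rho_m-\rho\|_{\rm tr}.$$

At least one summand on the right is at least $\gamma Q/2$.

- If it is the first, the ratio $r=(\tau^2+Q_m)/(\tau^2+Q)$ has mean one and $\mathbb E|r-1|\ge\gamma/4$. The classical Pinsker inequality gives $\mathbb E\log r\le-\gamma^2/32$.
- If it is the second, use (3) and $\tau^2+H\le2Q$. The second term of $\Phi$ decreases in expectation by at least $\gamma^2/(16\log(3D))$.

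In both cases, $\Phi$ decreases in expectation by at least $\gamma^2/(32\log(3D))$.

Start with the trivial decomposition and split all active cells in each round. Initially $\Phi\le2\log2$, and always $\Phi\ge4\log\tau$. The total probability of active cells never increases, so it is at most $1/10$ after $O(\log(3D)\log(1/\tau))$ rounds. By the chain rule, each round costs at most $\ell_D$. $\square$

To prove Lemma 2, we approximate a stable vector by one with a small fourth moment tensor. Normalize $\sum_i\sigma_i^2=1$, and group the indices into bands

$$B_j=\{i:s_j<\sigma_i\le2s_j\},\qquad s_j=2^{-j},\quad1\le j\le J,$$

where $J$ is the least integer with $s_J\le1/(2\sqrt D)$. Let $z^j$ be the restriction of $z$ to $B_j$.

**Lemma 3.** *For every $\delta\in(0,1)$ there are $K,\gamma>0$, depending only on $\delta$, with the following property. If $\xi$ is $(\ell_D,\gamma)$-stable, there are functions $y^j(x)\in\mathbb R^{B_j}$ such that $e^j=z^j-y^j$ and $p=(\sqrt{s_j}\,y^j)_{j\le J}$ satisfy*

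$$\mathbb E\,e^j(e^j)^T\preceq I,\qquad\sum_js_j^2\,\mathbb E\|e^j\|^2\le\delta,\qquad\|\mathbb Ep^{\otimes4}\|_F^2\le K.\tag{4}$$

The proof is in Appendix A. It constructs $p$ by penalizing the fourth moment, which makes each correction $e^j$ a cubic function of $p$. The next lemma, proved in Appendix B, shows that a short message makes such a function nearly affine. This is where the cost $\sqrt D$ arises.

**Lemma 4.** *Let $p(x)\in\mathbb R^D$ satisfy $\|\mathbb Ep^{\otimes4}\|_F\le\varrho$, and let $T$ be a linear map from $(\mathbb R^D)^{\otimes3}$ to a Euclidean space. There is a message of cost $\lesssim\sqrt D\log^3(3D)$ that determines a matrix $S$ and a vector $a$ with*

$$\mathbb E\|S\|_F^2\lesssim\varrho\|T\|_F^2,\qquad\mathbb E\|Tp^{\otimes3}-Sp-a\|^2\lesssim\frac{\varrho^{3/2}\|T\|_F^2}{\sqrt D}.$$

*Proof of Lemma 2.* Apply Lemma 3 to both sides with $\delta=1/1600$, and let $F'=\langle p(x),p^*(\theta)\rangle$. By independence,

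$$\mathbb EF'^4=\langle\mathbb Ep^{\otimes4},\mathbb Ep^{*\otimes4}\rangle\le K.$$

We show that $F'$ correlates with $F$. For $i\in B_j$, put $\bar\sigma_i=s_j$ and $\Gamma_{il}=\mathbb E[e^j_iz_l]$, and define $\Gamma^*$ likewise. Below, $i$ ranges over the bands and $l$ over all indices. We have

$$\mathbb E[FF']=\sum_{i,l}\bar\sigma_i\sigma_l(1_{i=l}-\Gamma_{il})(1_{i=l}-\Gamma^*_{il}).\tag{5}$$

Indices outside the bands contribute at most $1/4$ to $\sum_l\sigma_l^2$, so $\sum_i\bar\sigma_i\sigma_i\ge3/8$. Bessel's inequality and (4) give $\sum_{i,l}\bar\sigma_i^2\Gamma_{il}^2\le\delta$. In particular, $|\sum_i\bar\sigma_i\sigma_i\Gamma_{ii}|\le\sqrt\delta$.

The first part of (4) gives $\sum_{i\in B_j}\Gamma_{il}^2\le1$ for all $j,l$. Splitting according to whether $\bar\sigma_i\ge\sqrt\delta\,\sigma_l$, we obtain

$$\sum_{i,l}\bar\sigma_i\sigma_l\Gamma_{il}^2\le\frac{\delta}{\sqrt\delta}+\sum_l\sigma_l\sum_{j:\,s_j<\sqrt\delta\sigma_l}s_j\le3\sqrt\delta.$$

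The same bounds hold for $\Gamma^*$. Expanding (5) and using Cauchy–Schwarz gives $\mathbb E[FF']\ge3/8-5\sqrt\delta=1/4$. By Hölder's inequality,

$$\tfrac14\le\|F\|_{L^1}^{1/2}\|F\|_{L^2}^{1/2}\|F'\|_{L^4}\le K^{1/4}\|F\|_{L^1}^{1/2}.$$

Thus $\|F\|_{L^1}\ge1/(16\sqrt K)$. $\square$

## 4 Kernels vs nuclear-norm constraint

Given $n$ independent examples $(x_i,f_\theta(x_i))$, a *kernel method* returns a predictor

$$h=a_0+\sum_{i=1}^na_i\mathcal K(x_i,\cdot).$$

The kernel $\mathcal K$ may be random and may depend on the training inputs, but not on the labels or the target. The coefficients may be chosen in any way, even with knowledge of $\theta$.

**Corollary 2.** *Fix $0<\varepsilon<c$.*

1. *Hinge-loss minimization over a nuclear-norm ball achieves $\mathbb EL_b\le\varepsilon$ for every $\theta$ from $O(\varepsilon^{-6}d\log d)$ samples. This holds for all $b\ge C\log(1/\varepsilon)$, where $C$ is an absolute constant.*
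2. *Every kernel method that achieves $\mathbb EL_b\le\varepsilon$ for every $\theta$ has $n+1>c\,d^2/(b^2\log^{10}d)$.*
3. *Suppose that the kernel values and coefficients are integers of magnitude at most $2^b$, with $b\ge\log_2 d$. If the expected misclassification probability $\mathbb P\{f_\theta h\le0\}$ is at most $\varepsilon$ for every $\theta$, then $n+1\gtrsim d^2/(b^2\log^{10}d)$.*

*Proof.* For part 1, we use Theorem 1 of Latorre et al. (2021). For our distribution and $n\gtrsim d\log d$, it bounds the Rademacher complexity of $\{x^TAx:\|A\|_{\rm tr}\le\lambda\}$ by $O(\lambda\sqrt{d\log d/n})$. This class contains $\lambda\alpha\beta$, whose hinge loss is at most $\mathbb P\{|\alpha\beta|<1/\lambda\}\le4/\sqrt\lambda$ by (1). By symmetrization and contraction, the empirical minimizer has expected hinge loss at most

$$\frac4{\sqrt\lambda}+O\Big(\lambda\sqrt{\frac{d\log d}n}\Big).$$

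For symmetric $A$ we have $\|x^TAx\|_{L^2}^2\le(\operatorname{tr}A)^2+2\|A\|_F^2\le3\lambda^2$. Hence $L_b$ is at most twice the hinge loss when $2^b\ge4\lambda$. Take $\lambda=256/\varepsilon^2$.

For part 2, draw $\theta$ uniformly, and condition on the kernel and the training inputs. The predictor then lies in a fixed space of dimension at most $n+1$, so Theorem 1 applies.

For part 3, we may assume $n+1\le d^2$. Then $h$ is integer valued and $|h|\le2^{4b}$, so its misclassification probability equals $L_{4b+1}$. Apply part 2. $\square$

For $b$ of order $\log d$, the two sample sizes differ by a factor of at least $d/\mathrm{polylog}(d)$. The quadratic kernel succeeds with $O_\varepsilon(d^2)$ samples, by the argument of part 1 and the Frobenius-norm bound of Latorre et al. It is therefore optimal among all kernels for this problem, up to logarithms.

## 5 Discussion

The margin enters the proof only through the range of the potential $\Phi$. We do not know whether the dependence on $b$ can be removed. Doing so would extend Corollary 1 to changes of arbitrary size.

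The error constant is small, and we have not optimized it. It cannot approach $1/2$, because a threshold on the linear function $\alpha+\beta$ already predicts $f_\theta$ with constant advantage.

Degree two is the case in which the method is tight. Regularizing $D$ features costs about $\sqrt D$ bits, and the input contains only $d$ bits. Lower bounds beyond $d^2$ for higher-degree classifiers will need another argument.

## References

- Z. Allen-Zhu and Y. Li. What can ResNet learn efficiently, going beyond kernels? NeurIPS, 2019.
- J. Alman and R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.
- B. Barak, P. Kothari and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC, 2017.
- R. Bindua, H. Hatami, H. Karimi and R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.
- A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
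- B. Chornomaz, S. Moran and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. STOC, 2025.
- A. Daniely and E. Malach. Learning parities with neural networks. NeurIPS, 2020.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields, 2020.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci., 2002.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. When do neural networks outperform kernel methods? NeurIPS, 2020.
- F. Hiai, M. Ohya and M. Tsukada. Sufficiency, KMS condition and relative entropy in von Neumann algebras. Pacific J. Math., 1981.
- Z. Hunter, A. Milojević, B. Sudakov and I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. Preprint, 2024.
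- P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
- F. Latorre, L. Dadi, P. Rolland and V. Cevher. The effect of the intrinsic dimension on the generalization of quadratic classifiers. NeurIPS, 2021.
- S. Lokam. Spectral methods for matrix rigidity with applications to size-depth trade-offs and communication complexity. J. Comput. Syst. Sci., 2001.
- S. Lovett. Communication is bounded by root of rank. J. ACM, 2016.
- K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory, 1986.
- N. Nisan and A. Wigderson. On rank vs. communication complexity. Combinatorica, 1995.
- A. Sherstov. The communication complexity of gap Hamming distance. Theory of Computing, 2012.
- C. Wei, J. Lee, Q. Liu and T. Ma. Regularization matters: generalization and optimization of neural nets vs. their induced kernel. NeurIPS, 2019.

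## A Proof of Lemma 3

Let $w_j=s_j^2|B_j|$, so that $\sum_jw_j\le1$. Note that $s_j\ge1/(4\sqrt D)$. Fix $\epsilon\in(0,1)$, to be chosen in terms of $\delta$. Implicit constants do not depend on $\epsilon$.

**Construction.** Write $p^j=\sqrt{s_j}\,y^j$ and $p^{\le j}=(p^1,\dots,p^j)$. For $j=1,\dots,J$ in turn, choose the function $y^j$ to minimize

$$s_j^2\,\mathbb E\|z^j-y^j\|^2+\frac\epsilon4\big\|\mathbb E(p^{\le j})^{\otimes4}\big\|_F^2.$$

A minimizer exists because the objective is continuous and coercive on a finite-dimensional space. Define the matrix $T_j=\mathbb E\big[p^j((p^{\le j})^{\otimes3})^T\big]$. The first-order condition is

$$\Delta^j:=s_je^j=\epsilon s_j^{-1/2}\,T_j(p^{\le j})^{\otimes3}.\tag{6}$$

Multiplying by $s_j(y^j)^T$ and taking expectations gives

$$s_j^2\,\mathbb E\,e^j(y^j)^T=\epsilon T_jT_j^T\succeq0.\tag{7}$$

Since $z^j=y^j+e^j$ has second moment matrix $I$,

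$$I=\mathbb E\,y^j(y^j)^T+\mathbb E\,e^j(e^j)^T+2\epsilon s_j^{-2}T_jT_j^T.$$

This proves the first part of (4). Taking traces also gives

$$\|T_j\|_F^2\le\frac{w_j}{2\epsilon},\qquad s_j\,\mathbb E\|p^{\le j}\|^2\le\sum_{i\le j}2^{i-j}w_i.\tag{8}$$

Every entry of $\mathbb Ep^{\otimes4}$ has its last band in at least one of its four positions. Hence

$$\|\mathbb Ep^{\otimes4}\|_F^2\le4\sum_j\|T_j\|_F^2\le2/\epsilon.$$

This is the third part of (4), with $K=2/\epsilon$.

**Locating the corrections.** For each $j$ we construct a message that determines a subspace $V_j\subseteq\mathbb R^{B_j}$, in such a way that

$$\sum_js_j^2\,\mathbb E\dim V_j\lesssim\epsilon^{1/8},\qquad\sum_j\mathbb E\operatorname{dist}(\Delta^j,V_j)^2\lesssim\epsilon^{1/8}.\tag{9}$$

First suppose that $s_j>\epsilon^{1/8}$. The message is one bit, indicating whether $\|p^{\le j}\|^2>\epsilon^{-1/4}$. By (8), this event has probability at most $\epsilon^{1/8}$. If it occurs, take $V_j=\mathbb R^{B_j}$. Otherwise take $V_j=\{0\}$, and note that (6) and (8) give

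$$\|\Delta^j\|^2\le\epsilon w_js_j^{-1}\|p^{\le j}\|^6\le\epsilon^{1/8}w_j.$$

Such a band contributes at most $\epsilon^{1/8}w_j$ to each sum in (9).

Now suppose that $s_j\le\epsilon^{1/8}$. Apply Lemma 4 to the cubic map in (6), with $\varrho=\sqrt{2/\epsilon}$, padding $p^{\le j}$ with zeros to dimension $D$. By (8), we obtain $S_j,a_j$ with

$$\mathbb E\|S_j\|_F^2\lesssim\frac{\epsilon^{1/2}w_j}{s_j},\qquad\mathbb E\|\Delta^j-S_jp^{\le j}-a_j\|^2\lesssim\frac{\epsilon^{1/4}w_j}{s_j\sqrt D}\lesssim\epsilon^{1/4}w_j.$$

Let $V_j$ be spanned by $a_j$ and the left singular vectors of $S_j$ whose squared singular values exceed $\epsilon^{1/4}s_j$. Then

$$s_j^2\,\mathbb E\dim V_j\lesssim s_j^2+\epsilon^{1/4}w_j,\qquad\mathbb E\operatorname{dist}(\Delta^j,V_j)^2\lesssim\epsilon^{1/4}\big(s_j\,\mathbb E\|p^{\le j}\|^2+w_j\big).$$

The sum of $s_j^2$ over these bands is at most $2\epsilon^{1/4}$, and (8) gives $\sum_js_j\mathbb E\|p^{\le j}\|^2\le2$. This proves (9).

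**Using stability.** Generate the $J\lesssim\log(3D)$ messages independently given $x$. Their joint cost is at most the sum of their costs, and hence at most $\ell_D$ if $C_0$ is large enough.

Let $P$ be the orthogonal projection onto $\bigoplus_jV_j$, let $\Delta=(\Delta^j)_j$, and let $\bar\xi=(s_jz^j)_j$. Then $\bar\xi=\Omega\xi$ for a fixed contraction $\Omega$. The matrix $\Omega^TP\Omega$ is determined by the message and has operator norm at most one. Stability therefore gives

$$\mathbb E\|P\bar\xi\|^2=\mathbb E\operatorname{tr}(\Omega^TP\Omega A_m)\le\sum_js_j^2\,\mathbb E\dim V_j+\gamma.$$

Both $\mathbb E\|\Delta\|^2$ and $\mathbb E\|\bar\xi\|^2$ are at most one. By (7), Cauchy–Schwarz and (9),

$$\mathbb E\|\Delta\|^2\le\mathbb E\langle\Delta,\bar\xi\rangle\le\big(\mathbb E\|P\bar\xi\|^2\big)^{1/2}+\big(\mathbb E\|(I-P)\Delta\|^2\big)^{1/2}\lesssim\epsilon^{1/16}+\sqrt\gamma.$$

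Choosing $\epsilon$ and $\gamma$ small in terms of $\delta$ proves the second part of (4). $\square$

## B Proof of Lemma 4

By rescaling $p$, assume $\varrho=1$. Let $M=\mathbb E(p\otimes p)(p\otimes p)^T$ and $\Sigma=\mathbb Epp^T$. For an independent copy $\tilde p$,

$$\|\Sigma\|_F^2=\mathbb E\langle p,\tilde p\rangle^2\le\big(\mathbb E\langle p,\tilde p\rangle^4\big)^{1/2}=\|M\|_F\le1.$$

**Levels.** Work in an eigenbasis of $\Sigma$. Define the *level* $\Lambda_i$ of coordinate $i$ as the least power of two that is at least $\max(\Sigma_{ii},D^{-1/2})$. The diagonal matrix $\Lambda$ satisfies

$$\Sigma\preceq\Lambda,\qquad D^{-1/2}I\preceq\Lambda\preceq I,\qquad\operatorname{tr}(\Lambda\Sigma)\le4.$$

Let $\kappa\lesssim\log(3D)$ be the number of distinct levels, and put $t=\kappa^2\sqrt D$.

Ordered pairs of levels divide the coordinates of $p\otimes p$ into $\kappa^2$ blocks. Let $\bar M$ be the block-diagonal part of $M$. Then $\|\bar M\|_F\le1$, and Cauchy–Schwarz gives $M\preceq\kappa^2\bar M$.

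Let $P$ be the spectral projection of $\bar M$ onto its eigenvalues above $t^{-1/2}$. Set $N=\bar M(I-P)$ and $R=(I-P)(p\otimes p)$. Both $P$ and $N$ are block diagonal, and

$$\operatorname{rank}P\le t,\qquad\mathbb ERR^T\preceq\kappa^2N,\qquad N^{1/2}MN^{1/2}\preceq\frac{\kappa^2}tI,\qquad\operatorname{tr}(NM)=\operatorname{tr}N^2\le1.\tag{10}$$

**Splitting the cubic.** Symmetrize $T$ in its three input indices. For an index triple $(i,j,l)$, let $r$ be the number of positions with minimal level. Multiply the corresponding column of $T$ by $3/r$ if $\Lambda_l$ is minimal, and by zero otherwise. These weights average to one over permutations of the triple. Thus $Tp^{\otimes3}$ is unchanged, and $\|T\|_F$ grows by at most a factor of three.

We may therefore assume that $T$ is supported on triples with

$$\Lambda_l\le\min(\Lambda_i,\Lambda_j),\tag{11}$$

and that $T\Pi=T$, where $\Pi$ swaps the first two tensor factors. Define

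$$X=\Lambda^{-1}\otimes N,\qquad U=T(I+X+\Pi X\Pi)^{-1},\qquad W=UX^{1/2}.$$

The operator $X+\Pi X\Pi$ is positive semidefinite, commutes with $\Pi$, and preserves each triple of levels. Hence $U\Pi=U$, the map $U$ is supported on (11), and $\|U\|_F\le\|T\|_F$. From $T=U+UX+UX\Pi$ we get

$$Tp^{\otimes3}=Up^{\otimes3}+2UXp^{\otimes3},\qquad\|U\|_F^2+2\|W\|_F^2=\langle U,T\rangle\le\|T\|_F^2.\tag{12}$$

**The message.** Take independent centered Gaussian vectors $g_1,g_2,g_3,g_4$, independent of $x$, with covariances $(t\Lambda)^{-1}$, $(t\Lambda)^{-1}$, $P/t$ and $I/t$. The message consists of

$$p_1=p+g_1,\qquad p_2=p+g_2,\qquad Z=P(p\otimes p)+g_3,\qquad q=N^{1/2}(p\otimes p)+g_4.$$

A signal with second moment matrix $B$, observed in independent Gaussian noise of covariance $G$, transmits information at most $\frac12\log\det(I+G^{-1}B)\le\frac12\operatorname{tr}(G^{-1}B)$. Apply the determinant bound to $Z$ on the range of $P$, and the trace bound to the other three parts. By (10), the cost is at most

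$$4t+\tfrac t2\log(1+t)+\tfrac t2\lesssim\sqrt D\log^3(3D).$$

Define

$$Sv=U(p_1\otimes p_2\otimes v)+2U(v\otimes Z)+2W(\Lambda^{-1/2}v\otimes q),\qquad a=-U\big((p_1+p_2)\otimes Z\big).$$

**The size of $S$.** Each of $M$, $\Sigma$ and $(t\Lambda)^{-1}$ is at most the identity. Using (10) as well, the second moment matrices of $p_1\otimes p_2$, $Z$ and $q$ are at most $4I$, $2I$ and $2D^{-1/2}I$, respectively. Since $\Lambda^{-1}\preceq\sqrt D\,I$,

$$\mathbb E\|S\|_F^2\lesssim\|U\|_F^2+\|W\|_F^2\le\|T\|_F^2.$$

**The error.** Expanding, and using (12) and $U\Pi=U$, gives

$$Sp+a-Tp^{\otimes3}=U\big((g_1+g_2)\otimes(R-g_3)\big)+U(g_1\otimes g_2\otimes p)+2W(\Lambda^{-1/2}p\otimes g_4).$$

We bound the expected squared norm of each term.

- By (10), the argument of $U$ in the first term has second moment matrix at most $2(t\Lambda)^{-1}\otimes(\kappa^2N+P/t)$. This term contributes at most $\frac{2\kappa^2}t\|W\|_F^2+\frac{2\sqrt D}{t^2}\|U\|_F^2$.
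- The argument in the second term has a diagonal second moment matrix, with entries at most $\Lambda_l/(t^2\Lambda_i\Lambda_j)$. On the support (11), these are at most $\sqrt D/t^2$. This term contributes at most $\frac{\sqrt D}{t^2}\|U\|_F^2$.
- Since $\Lambda^{-1/2}\Sigma\Lambda^{-1/2}\preceq I$, the third term contributes at most $\frac4t\|W\|_F^2$.

As $t=\kappa^2\sqrt D$, all three contributions are $\lesssim\|T\|_F^2/\sqrt D$ by (12). $\square$
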